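# Can Small MDPs Approximate Every Small Linear Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto front of a multi-objective Markov decision process (MO-MDP) is the Pareto front of a linear program of the same size. We show that the converse fails exponentially, even for approximation. There is a bipartite matching polytope in $\mathbb R^d$, defined by fewer than $2d$ inequalities, such that every MO-MDP whose Pareto front is within $\varepsilon\le d^{-4}$ of its front has $\exp(\Omega(\min\{d,\sqrt{d\ln(1/\varepsilon)}\}))$ state-action pairs. The bound holds for every discount factor, transition graph and reward scale, and its exponent is optimal for exact representation. Earlier bounds for dynamic programs with averaging either required the polytope to have no small linear program, or concerned exact computation without cycles. Our proof follows Li, Ju and Shroff in relating faces of a Pareto front to deterministic policies. It also applies to spanning trees, and to input-convex neural networks of any depth with any convex nondecreasing activations.

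## 1 Introduction

The return vectors of a discounted MO-MDP with $S$ states and $A$ actions form a projection of its occupancy polytope, which has at most $SA$ facets. In this sense dynamic programming is a special case of linear programming. The general case looks richer, because a Bellman equation uses only maxima and nonnegative combinations. However, an MDP may average with arbitrary real weights, revisit states, and run for a horizon unrelated to its size. These features could conceivably enforce arbitrary linear constraints up to a small error.

The same issue arises in learning. An input-convex neural network (ICNN) [2] is an acyclic Bellman recursion whose input acts as a preference vector. One would like to know whether a small ICNN can approximate the value of a small linear program as a function of its objective.

The known size lower bounds for such recursions are of two kinds. The first converts the recursion into a linear program [3]. It tolerates errors, but says nothing about a polytope that has a small linear program. The second, due to Hertrich and Stargalla [4], applies to bipartite matchings and directed spanning trees, but concerns exact computation by acyclic circuits. To our knowledge, the following question has remained open:

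<p align="center"><i>Can every small linear program be approximated by a small MDP?</i></p>

We show that the answer is no. Li, Ju and Shroff [1] compute the Pareto front of a given MDP by comparing a deterministic policy with its single-switch deviations. We follow them in relating faces to deterministic policies, but work in the opposite direction: we prescribe the front and ask what the single switches must look like. Our contributions are the following.

1. **A Lower Bound Independent of the Horizon.** We give a local condition on a polytope, called rigidity, that rules out small approximating MDPs (Theorem 1). The main difficulty is to keep errors from accumulating along arbitrarily long trajectories.

2. **Separation from Linear Programming.** Bipartite matchings, and directed and undirected spanning trees, have no approximation scheme by MDPs or ICNNs of size polynomial in the graph size and $1/\varepsilon$ (Corollaries 1 and 2).

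3. **The Cost of Enforcing Convexity.** The same bound holds for a convex function computed by a ReLU network with two hidden layers and $O(d)$ neurons. Both the number of layers and the exact bound $2^{\Omega(d)}$ are optimal (Corollary 3).

## 2 Related work

Martin, Rardin and Campbell [5] derive linear programs from acyclic dynamic programs. Lower bounds for dynamic programs that use only $\max$ and $+$ go back to Jerrum and Snir [6]. Jukna and Seiwert [7] treat undirected spanning trees and approximation in that model, which has no averaging. Approximation by graph networks with shared update rules is studied in [8]. We assume no sharing or uniformity.

The closest work is that of Hertrich and Stargalla [4], who add multiplication by positive constants. They prove exponential bounds for directed spanning trees and bipartite perfect matchings, and deduce an exact separation between ICNNs and unrestricted networks. We obtain bounds for both problems that allow errors, cycles and general activations. Hertrich and Loho [3] bound exact and approximate maxout ICNNs through extension complexity, and [9] develops the comparison of that measure with unrestricted networks. Extension complexity is polynomial for our matching and tree polytopes.

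Several ingredients have precedents. Propagating a scale through linked faces is Shephard's method for proving indecomposability [10]. Bakaev et al. [11] combine it with isoperimetry to bound ICNN depth. Expanders yield strongly exponential monotone arithmetic bounds in [12]. We also use the performance difference identity [13], equal-mass power diagrams [14], and block elimination of the kind used in Laplacian solvers [15]. We prove the versions of these tools that we need.

## 3 Lower bounds for MO-MDPs

We first fix the model, then outline the argument, and finally state the main theorem.

### 3.1 Preliminaries

Let $Q\subset\mathbb R^d$ be a polytope, and let $f(x)=\max_{y\in Q}\langle x,y\rangle$. A point of $Q$ attaining this maximum is a *maximizer* of the preference $x$. We write $1_S$ for the indicator vector of a set $S$.

A *Bellman system* of size $N$ consists of real functions $V_1,\dots,V_N$ on $[0,1]^d$, called value functions. Each state $s$ has an equation of one of four types:
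$$V_s\text{ is affine},\qquad V_s=\alpha V_u+\alpha' V_w,\qquad V_s=\max(V_u,V_w),\qquad V_s=\varphi_s(V_u).$$
Here $\alpha,\alpha'\ge0$, and $\varphi_s:\mathbb R\to\mathbb R$ is convex and nondecreasing. Each equation has the form
$$V_s(x)=\max_a\Big[r_{s,a}(x)+\sum_uP_{s,a}(u)V_u(x)\Big],$$
where $r_{s,a}$ is affine and $P_{s,a}\ge0$ has at most two nonzero entries. In the fourth type, the actions are the supporting lines of $\varphi_s$.

A deterministic policy $\pi$ picks one action per state and so defines a matrix $P^\pi$. We require every $P^\pi$ to have spectral radius less than one. The *output* is $g=V_1$, and the *error* is $\sup_{[0,1]^d}|g-f|$. The *depth* of an acyclic system is the largest number of states on a path.

This definition covers the two models of interest.

- **Discounted MO-MDPs.** The optimal scalarized return, from any initial distribution and with any $\gamma<1$, is the output of a system of size $O(S^2A)$. Split all maxima and expectations into binary ones. Apart from the affine leaves, the weights are substochastic and every cycle passes a factor $\gamma$. If the Pareto fronts of the MO-MDP and of $Q$ are within $\ell_1$ Hausdorff distance $\varepsilon$, the error is at most $\varepsilon$, since every $x\ge0$ has a Pareto optimal maximizer.

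- **ICNNs.** A preactivation is an affine function of $x$ plus a nonnegative combination of earlier neurons. A neuron applies a convex nondecreasing function to a preactivation, or takes the maximum of two. The output is a preactivation. A network with $M\ge2$ neurons in $L$ layers gives an acyclic system of size $O(M^2)$ and depth $O(L\log M)$.

The cost of a single switch to action $a$ at state $s$ is the *gap*
$$\Delta_{s,a}=V_s-r_{s,a}-\sum_uP_{s,a}(u)V_u\ \ge 0.$$
Let $\mathcal L_K$ be the set of linear combinations of at most $K$ value functions. Every gap is an element of $\mathcal L_2$ plus a constant.

### 3.2 Proof Overview

**(a) (Probing)** We measure, at many places, the scale at which a function resembles $f$. The median $m$ of these measurements is close to one for the output.

**(b) (Face Selection)** If the system is small, a single face of $Q$ detects disagreement among the measurements for all short combinations of value functions. This makes $m$ nearly additive.

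**(c) (Summing the Switches)** A deterministic policy nearly attains that face. The output is an affine function plus a weighted sum of this policy's gaps, and their medians have a small weighted sum. Near-additivity then contradicts (a).

### 3.3 Rigid polytopes

Fix $\kappa\in(0,1]$ and, for each large even $n$, a simple cubic graph $G_n$ on $n$ vertices in which every set $U$ of at most $n/2$ vertices has at least $\kappa|U|$ outgoing edges. Such graphs exist [16].

A *test* is a quadruple of points of $\{0,1\}^d$ that satisfy $p_1+p_2=p_3+p_4$ and have a common maximizer in $Q$. It acts on functions by
$$\tau(h)=h(p_1)+h(p_2)-h(p_3)-h(p_4).$$
Tests vanish on affine functions. The quadruple $(p,p,p,p)$ is always a test.

**Definition 1.** Suppose each vertex $k$ of $G_n$ has a *window* $W_k\subseteq[d]$ of at most $q$ coordinates. Let $X_k$ be the set of $0/1$ points supported in $W_k$. A test with all its points in $X_k$ is a *test at $k$*. We call $Q$ *$q$-rigid over $G_n$* if the windows can be chosen so that the following hold.

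- **(R1)** If the vertices of a set $I$ are pairwise at distance at least $5$, and $x_k\ge0$ is supported in $W_k$, then $f(\sum_{k\in I}x_k)=\sum_{k\in I}f(x_k)$.
- **(R2)** Each $k$ has a *probe* $c_k(h)=\sum_{p\in X_k}\alpha_{k,p}h(p)$ that vanishes on affine functions, with $\sum_p|\alpha_{k,p}|\le q$ and $c_k(f)=1$.
- **(R3)** For each edge $kl$, the functional $c_k-c_l$ is a signed sum of at most $q$ tests, each at $k$ or at $l$.

**Theorem 1.** *For every $q$ there is $c>0$ such that the following holds for all large even $n$. Let $Q$ be $q$-rigid over $G_n$, and consider a Bellman system of size $N$ and error at most $\varepsilon$.*

*(a) If $0<\varepsilon\le n^{-4}$, then $\ln N\ge c\min\{n,\sqrt{n\ln(1/\varepsilon)}\}$.*

*(b) If the system is acyclic of depth $H$ and $\varepsilon\le c/(nH)$, then $\ln N\ge cn$.*

Taking $\varepsilon=e^{-n}$ in (a) shows that every exact system has size $2^{\Omega(n)}$. The proof is in Appendix D.

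## 4 Why does the lower bound hold?

The theorem rests on three properties.

1. **Single-Switch Property of a Face.** One deterministic policy has small total gap on a whole family of preferences with a common maximizer.
2. **Sufficiency of One Face.** A suitable family controls all short combinations of value functions.
3. **Independence of the Horizon.** The errors of near-additivity do not grow with the length of trajectories.

From now on $Q$ is $q$-rigid over $G_n$, and $n$ is large. The letter $C$ denotes constants that depend only on $q$ and $\kappa$ and may change from line to line.

### 4.1 Single-Switch Property of a Face

The distance-one theorem of [1] assumes a generic MDP whose initial distribution has full support. An MDP built to imitate $Q$ need satisfy neither assumption, and the following lemma does not require them.

**Lemma 1.** *Let the error be at most $\varepsilon$, and let $Y$ be a nonempty finite multiset in $[0,1]^d$ with a common maximizer. There is a deterministic policy $\pi$ with the following property. Put*
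$$P=P^\pi,\qquad \Delta_s=\Delta_{s,\pi(s)},\qquad D_s=\sum_{p\in Y}\Delta_s(p),\qquad R=(I-P)^{-1}D.$$
*Then every component of $V-(I-P)^{-1}\Delta$ is affine, and $R_1\le2\varepsilon|Y|$.*

**Proof Sketch.** Take a policy that is greedy at the mean of $Y$. Its regret is a weighted sum of single-switch gaps. The regret is small because $f$ is affine on the convex hull of $Y$. See Appendix A.

### 4.2 Sufficiency of One Face

Let $m(h)$ be the median of $c_1(h),\dots,c_n(h)$, meaning the average of the two middle values. For a set $\mathcal T$ of tests, define the seminorm
$$\|h\|=\Big(\sum_{\tau\in\mathcal T}\tau(h)^2\Big)^{1/2}.$$
Both $m$ and $\|\cdot\|$ ignore affine summands, and $m(\lambda h)=\lambda m(h)$ for all real $\lambda$.

**Lemma 2.** *There is $c_0>0$ such that, if $K\ge2$ and $K\ln(Nn)\le c_0n$, some nonempty set $\mathcal T$ of at most $n$ tests has the following properties.*

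*(i) The multiset $Y$ of the $4|\mathcal T|$ points of these tests has a common maximizer.*

*(ii) If $h,h'$ lie in the span of the same $K$ value functions, then*
$$|m(h+h')-m(h)-m(h')|\le C(\|h\|+\|h'\|).$$

*(iii) Every gap $\Delta$ satisfies $|m(\Delta)|+\|\Delta\|\le C\sum_{p\in Y}\Delta(p)$.*

**Proof Sketch.** Choose tests at random, far-apart vertices. A union bound shows that $\|h\|$ bounds the tests at most vertices, for every $h\in\mathcal L_K$ at once. Expansion then places three quarters of the probes within $C\|h\|$ of their median. See Appendix B.

### 4.3 Independence of the Horizon

Applying (ii) at every step of a trajectory loses a factor equal to its length. The next lemma replaces this factor by one that is polylogarithmic in $n$ and in the number of states, times a free parameter $\theta$. Here and in Appendices C and D, functions are taken modulo affine functions.

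**Lemma 3.** *Let $K$ and $\mathcal T$ be as in Lemma 2. Consider an absorbing Markov chain with $N_0\ge2$ states, in which every state has at most three successors and the start state $o$ has no incoming transition. Give the states labels $h_s\in\mathcal L_2$ such that $h_s=\sum_up(s,u)h_u$ at every nonterminal state. Let $h_\infty$ be the label at absorption. If $\theta\ge2$, $M=\lceil\log_\theta(2N_0)\rceil$ and $K\ge4M+6$, then*
$$|m(h_o)-\mathbb E\,m(h_\infty)|\le C\theta(\ln N_0)^{3/2}(\ln n)\,\mathbb E\|h_\infty\|.$$

**Proof Sketch.** Optimal transport gives a convex potential that has a sharp corner at each label in all but $M$ directions. Movement outside those directions is paid for by growth of the potential, which telescopes. We then eliminate a quarter of the states at a time. Each of the $O(\ln N_0)$ rounds is charged to the total growth. See Appendix C.

## 5 Applications

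We verify rigidity for four families in Appendix E.

**Proposition 1.** *The following polytopes are $20$-rigid over $G_n$.*

1. *The matching polytope of the bipartite graph obtained by subdividing each edge of $G_n$ once, with $d=3n$.*
2. *The branching polytope of $G_n$ with each edge oriented both ways, with $d=3n$.*
3. *The spanning tree polytope of a graph with $3n$ vertices and $d=6n$ edges.*
4. *The base polytope of a submodular polynomial of degree four with $O(n)$ monomials and $d=2n$ variables.*

### 5.1 Separation from Linear Programming

The first polytope is defined by $d$ nonnegativity constraints and $5d/6$ degree constraints. Theorem 1 therefore gives the following.

**Corollary 1.** *For infinitely many $d$ there is a polytope in $\mathbb R^d$, defined by fewer than $2d$ inequalities, such that every discounted MO-MDP whose Pareto front is within $\ell_1$ Hausdorff distance $\varepsilon\le d^{-4}$ of its Pareto front satisfies*
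$$SA\ge\exp\Big(\Omega\big(\min\{d,\sqrt{d\ln(1/\varepsilon)}\}\big)\Big).$$

For exact representation the exponent is optimal, since one state with an action for each of the at most $2^d$ matchings suffices.

**Corollary 2.** *Consider maximum-weight perfect matching in $K_{t,t}$, maximum-weight arborescence in the complete digraph on $t$ vertices, or maximum-weight spanning tree in $K_t$. A Bellman system with error at most $t^{-4}$ has size $\exp(\Omega(\sqrt{t\ln t}))$. An exact system has size $2^{\Omega(t)}$.*

*Proof.* Embed the corresponding graph of Proposition 1 with $n=\Theta(t)$ and $n\le t$, leaving out the root in the directed case. Set all other weights to zero. Matchings, branchings and forests extend to perfect matchings, arborescences and spanning trees, so the restricted function is $f$. Restriction does not enlarge a Bellman system. ∎

### 5.2 The Cost of Enforcing Convexity

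**Corollary 3.** *For infinitely many $d$, some convex function on $\mathbb R^d$ is computed by a ReLU network with two hidden layers and $O(d)$ neurons, while ICNNs obey the following bounds on $[0,1]^d$, whatever their activations.*

- *Exact computation needs $2^{\Omega(d)}$ neurons.*
- *Error $d^{-4}$ needs $\exp(\Omega(\sqrt{d\ln d}))$ neurons at any depth.*
- *For a constant $c'>0$, error $c'/(d^2L)$ needs $2^{\Omega(d)}$ neurons with $L$ layers.*

*Proof.* For the fourth polytope, $f$ is a linear combination of $O(d)$ minima of at most four coordinates (Appendix E). Each takes two hidden layers and $O(1)$ neurons, using $\min(a,b)=a-\mathrm{ReLU}(a-b)$ and $a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$. Now apply Theorem 1. For the last item, an ICNN with at most $2^d$ neurons gives depth $H=O(dL)$. ∎

One hidden layer cannot give a separation, because a convex one-hidden-layer ReLU network can be rewritten as an ICNN of the same size [17]. The exponent $d$ is also optimal for this function. If $F$ is its submodular polynomial, the recursion
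$$V_S=\max_{i\notin S}\big[(F(S+i)-F(S))x_i+V_{S+i}\big],\qquad V_{[d]}=0,$$
maximizes over the greedy vertices [18]. It computes $f=V_\emptyset$ with $O(d2^d)$ binary maxima.

## 6 Conclusion and Future Directions

Averaging, cycles and unbounded horizons do not let small MDPs imitate small linear programs, even approximately. The obstruction already appears for bipartite matchings in graphs of maximum degree three.

At inverse-polynomial error and unrestricted horizon, our exponent is $\sqrt{d\ln d}$. We have not determined whether it can be raised to $d$. It would also be useful to know whether some form of rigidity is necessary for a superpolynomial lower bound when the linear program is small.

## References

[1] Y. Li, P. Ju, N. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557.

[2] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML 2017.

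[3] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[4] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

[5] R. K. Martin, R. Rardin, B. Campbell. Polyhedral characterization of discrete dynamic programming. Operations Research, 1990.

[6] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. J. ACM, 1982.

[7] S. Jukna, H. Seiwert. Greedy can beat pure dynamic programming, arXiv:1803.05380; Approximation limitations of pure dynamic programming, arXiv:2012.12831.

[8] Approximate graph networks contain exact dynamic programs. arXiv:2612.44607.

[9] A. E. Black, C. Hertrich, S. Kober, G. Loho. Two linear programs are better than one. arXiv:2610.15909.

[10] G. C. Shephard. Decomposable convex polyhedra. Mathematika, 1963.

[11] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

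[12] A. Chattopadhyay, R. Datta, U. Ghosal, P. Mukhopadhyay. Monotone complexity of spanning tree polynomial re-visited. ITCS 2022.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[14] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

[15] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.

[16] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combinatorics, 1988.

[17] A. Gagneux, M. Massias, E. Soubies, R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? 2025.

[18] J. Edmonds. Submodular functions, matroids, and certain polyhedra, 1970; L. Lovász. Submodular functions and convexity, 1983.

## A Single-Switch Property

**Proof of Lemma 1.** Let $\bar x$ be the mean of $Y$. At each state, let $\pi$ pick an action that attains the maximum at $\bar x$. By the definition of the gaps, $V=r^\pi+\Delta+PV$. Hence
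$$V=V^\pi+(I-P)^{-1}\Delta,\qquad V^\pi=(I-P)^{-1}r^\pi,$$
and $V^\pi$ is affine. Since $\Delta(\bar x)=0$, we have $V_1^\pi(\bar x)=g(\bar x)$. Summing over $Y$ gives
$$R_1=\sum_{p\in Y}g(p)-|Y|\,g(\bar x).$$
The same expression for $f$ is zero, because $Y$ has a common maximizer. So $R_1\le2\varepsilon|Y|$. ∎

## B Sufficiency of One Face

**Proof of Lemma 2.** Put $b=\lfloor\kappa n/48\rfloor$.

**Lists.** To each $h\in\mathcal L_K$ we attach two lists. Each consists of $b$ distinct vertices with a designated test at each. Ties are broken by a fixed rule.

- The first list takes the vertices with the largest values of $\max_{\tau\text{ at }k}|\tau(h)|$, and designates a maximizing test.
- The second takes the vertices with the largest values of $\max_{p\in X_k}h(p)$, and designates $(p,p,p,p)$ for a maximizing point $p$.

Fix $K$ value functions. On their span, the lists depend only on the signs of the $O(n^2)$ linear forms $\tau(h)\pm\tau'(h)$ and $h(p)-h(p')$. Any $J$ linear forms on $\mathbb R^K$ have at most $(2J+1)^K$ sign patterns. This follows by induction, since a new nonzero form adds at most twice the number of patterns on its kernel. So there are at most $2(CNn^2)^K$ lists in total.

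**Choosing the tests.** Independently at each vertex, choose a uniformly random test at that vertex, and mark the vertex with probability $1/2$. Keep a marked vertex if no other vertex within distance $4$ is marked. Let $\mathcal T$ consist of the tests chosen at the kept vertices.

A given vertex is kept with a given test with probability at least $2^{-46}16^{-q}$. These events are independent for vertices pairwise at distance at least $9$, and each list contains $\Omega(n)$ such vertices. So the probability that no vertex of a given list is kept with its designated test is $e^{-\Omega(n)}$. For small $c_0$, a union bound gives a choice that hits every list. Fix it.

By the definition of the lists, every $h\in\mathcal L_K$ satisfies each of the following for all but $b$ vertices $k$:
$$|\tau(h)|\le\|h\|\quad\text{for all tests }\tau\text{ at }k,\tag{1}$$
$$\max_{X_k}h\le\max_Yh.\tag{2}$$

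**Proof of (i).** For a kept vertex $k$, let $x_k$ be the sum of the four points of its test. They have a common maximizer, so $f(x_k)$ is the sum of their four values. By (R1), $f(\sum_{p\in Y}p)=\sum_{p\in Y}f(p)$. A maximizer of $\sum_{p\in Y}p$ must therefore maximize every $p\in Y$.

**Concentration of the probes.** We claim that every $h\in\mathcal L_K$ satisfies
$$|c_k(h)-m(h)|\le(24q/\kappa)\|h\|\quad\text{for all but }n/4\text{ vertices }k.\tag{3}$$
Put $j=\lfloor n/8\rfloor$. Let $t_-$ and $t_+$ be the $(j+1)$-st smallest and the $(j+1)$-st largest probe values. The interval $[t_-,t_+]$ contains the median and all but $n/4$ of the values.

For $t_-<t<t_+$, both sides of the cut defined by $\{k:c_k(h)\le t\}$ have more than $n/8$ vertices. So the cut has at least $\kappa n/8$ edges. At most $3b\le\kappa n/16$ edges touch an exception to (1). By (R3), every other edge $kl$ has $|c_k(h)-c_l(h)|\le q\|h\|$. Integrating the number of these other cut edges over $t$ gives
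$$(t_+-t_-)\,\kappa n/16\le(3n/2)\,q\|h\|.$$
This proves (3).

**Proof of (ii).** Some vertex $k$ satisfies (3) for $h$, $h'$ and $h+h'$ together. Now use the linearity of $c_k$ and the triangle inequality.

**Proof of (iii).** Since $\Delta\ge0$, we have $\|\Delta\|\le\sum_{\tau\in\mathcal T}|\tau(\Delta)|\le\sum_Y\Delta$. The gap differs from an element of $\mathcal L_2$ by a constant, so (2) and (3) apply to it. Choose $k$ satisfying both. Then $|c_k(\Delta)|\le q\max_Y\Delta$, and (3) bounds $|m(\Delta)|$ as claimed. ∎

## C Independence of the Horizon

Throughout this appendix we work under the hypotheses of Lemma 3. We need two supporting lemmas.

**Lemma 4 (Averaging).** *If a random function $\xi$ takes finitely many values, all in the span of the same $K$ value functions, then*
$$|\mathbb E\,m(\xi)-m(\mathbb E\xi)|\le C(\ln n)\,\mathbb E\|\xi\|.$$

*Proof.* Apply Carathéodory's theorem to $(\xi,m(\xi),\|\xi\|)$. Without changing these three expectations, we may assume that $\xi$ takes at most $K+3$ values $\xi_i$, with probabilities $\lambda_i$. Add the functions $\lambda_i\xi_i$ along a balanced binary tree. By Lemma 2(ii), each of its $O(\ln n)$ levels contributes an error of at most $C\sum_i\lambda_i\|\xi_i\|$. ∎

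Write $v(h)=(\tau(h))_{\tau\in\mathcal T}$ and $v_s=v(h_s)$. Then $\|h\|$ is the Euclidean length $|v(h)|$.

**Lemma 5 (Potential).** *Each state $s$ has a number $\Phi_s$, a vector $y_s$ with $|y_s|\le\sqrt{2\ln N_0}$, and a linear map $\Lambda_s$ on functions, with the following properties.*

- *The image of $\Lambda_s$ lies in the span of at most $M$ labels, one of which is $h_s$. Moreover, $\|\Lambda_sh\|\le\|h\|$ for all $h$.*
- *For all states $s,u$, we have $\|\rho(s,u)\|\le10\theta\,\beta(s,u)$, where*
$$\rho(s,u)=(I-\Lambda_s)(h_u-h_s),\qquad\beta(s,u)=\Phi_u-\Phi_s-\langle y_s,v_u-v_s\rangle.$$

*Proof.* Let $y$ be a standard Gaussian vector in $\mathbb R^{\mathcal T}$. Take one variable $\Phi_v$ for each distinct vector $v$ among the $v_s$, and minimize
$$\mathbb E\max_v\big(\langle y,v\rangle-\Phi_v\big)+\operatorname{avg}_v\Phi_v.$$
This function is invariant under adding a constant to $\Phi$. When $\Phi$ has average zero, it is at least $\max_v(-\Phi_v)$. So a minimum exists. Ties have probability zero, so the function is differentiable. At a minimum, every $v$ therefore attains the inner maximum with the same probability, which is at least $1/N_0$.

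Put $\Phi_s=\Phi_{v_s}$. Let $\Gamma_s$ be the event that $v_s$ attains the maximum, and put $y_s=\mathbb E[y\mid\Gamma_s]$. Jensen's inequality gives
$$e^{|y_s|^2}\le\mathbb E\big[e^{\langle y,y_s\rangle}\mid\Gamma_s\big]\le N_0\,e^{|y_s|^2/2},$$
which is the bound on $|y_s|$.

On $\Gamma_s$ we have $\langle y-y_s,v_u-v_s\rangle\le\beta(s,u)$, and the left side has conditional mean zero. If $v_u=v_s$, then $\beta(s,u)=0$. Otherwise $\beta(s,u)>0$, and the vector $\tilde v_u=(v_u-v_s)/\beta(s,u)$ satisfies
$$\mathbb E\big[\,|\langle y-y_s,\tilde v_u\rangle|\ \big|\ \Gamma_s\big]\le2.$$

Choose $u_1,u_2,\dots$ greedily so that each $\tilde v_{u_j}$ is at distance more than $10\theta$ from the span of its predecessors. Suppose that $M$ choices are possible. By Markov's inequality, the event
$$\sum_{j\le M}|\langle y-y_s,\tilde v_{u_j}\rangle|\le4M$$
has probability at least $1/(2N_0)$. On the other hand, the Gaussian vector $(\langle y,\tilde v_{u_j}\rangle)_{j\le M}$ has density at most $(10\theta\sqrt{2\pi})^{-M}$. The event confines it to an $\ell_1$ ball of volume $(8M)^M/M!\le(8e)^M$. Since $8e<10\sqrt{2\pi}$, the probability is less than $\theta^{-M}\le1/(2N_0)$, a contradiction.

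So fewer than $M$ vectors are chosen, and every $\tilde v_u$ is within $10\theta$ of their span. Define $\Lambda_sh=\sum_j\lambda_j(h_{u_j}-h_s)$, where $\sum_j\lambda_j(v_{u_j}-v_s)$ is the orthogonal projection of $v(h)$ onto that span. Both properties follow. ∎

**Proof of Lemma 3.** Fix $\Phi$, $y$ and $\Lambda$ from Lemma 5. We modify the chain repeatedly, keeping the labels, the mean-value property and the law of the terminal state. For a nonterminal state $s$ of the current chain, let $\omega_s$ be its expected number of visits, and put
$$\mu_s=\sum_up(s,u)\,m(\rho(s,u)),\qquad\beta_s=\sum_up(s,u)\beta(s,u)=\sum_up(s,u)\Phi_u-\Phi_s\ge0.$$
The last equality uses the mean-value property. Let $\mu=\sum_s\omega_s\mu_s$ and $B=\sum_s\omega_s\beta_s$.

The sum $B$ telescopes to $\mathbb E\Phi_\infty-\Phi_o$, so it is the same for all our chains. Using $\beta(\infty,o)\ge0$ and $\|h_o\|\le\mathbb E\|h_\infty\|$, we get
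$$B\le\mathbb E\langle y_\infty,v_\infty-v_o\rangle\le2\sqrt{2\ln N_0}\;\mathbb E\|h_\infty\|.\tag{4}$$

**The original chain.** For $u\sim p(s,\cdot)$, the function $\rho(s,u)$ has mean zero and lies in the span of $M+3$ fixed labels. Lemmas 4 and 5 give $|\mu_s|\le C\theta(\ln n)\beta_s$. Hence initially $|\mu|\le C\theta(\ln n)B$.

**Choosing states to eliminate.** First delete the self-loops at nonterminal states and renormalize. This preserves $\omega_sp(s,u)$ for $u\ne s$. It therefore preserves $\mu$, because $\rho(s,s)=0$.

Call a state *interior* if it is neither $o$ nor terminal. We claim that some set $U$, containing at least a quarter of the interior states, satisfies
$$\sum_{s\in U}\omega_sp(s,u)\le\omega_u/2\qquad\text{for all }u\in U.\tag{5}$$
Colour the interior states red or blue independently and uniformly. The total inflow to an interior state $u$ is $\sum_s\omega_sp(s,u)=\omega_u$. By symmetry, the inflow from red states is at most $\omega_u/2$ with probability at least $1/2$. This event is independent of the colour of $u$, since there are no self-loops. Let $U$ consist of the red states for which it occurs. Then (5) holds, and the expected size of $U$ is at least a quarter of the number of interior states.

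**One round of elimination.** For nonterminal $s$, let $p'(s,\cdot)$ be the law of the first state outside $U$ visited at a positive time, starting from $s$. By optional stopping, $p'$ has the mean-value property. Define $\mu'_s$ and $\beta'_s$ from $p'$. Then
$$\beta'_s=\beta_s+\sum_{u\in U}p(s,u)\beta'_u.\tag{6}$$

Draw $u\sim p(s,\cdot)$. If $u\in U$, draw $w\sim p'(u,\cdot)$, and otherwise set $w=u$. Then $w\sim p'(s,\cdot)$, and
$$\rho(s,w)=\rho(s,u)+\rho(u,w)+\xi,\qquad\xi=(\Lambda_u-\Lambda_s)(h_w-h_u).$$
For each outcome, these four functions lie in the span of $2M+1$ labels, and hence of $K$ value functions. By Lemma 5, (6) and the triangle inequality, each has expected seminorm at most $20\theta\beta'_s$. Given $u$, the function $\xi$ has mean zero and lies in the span of $2M$ fixed labels. Apply Lemma 2(ii) to each outcome, and Lemma 4 to $\xi$ conditionally on $u$. This gives
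$$\mu'_s=\mu_s+\sum_{u\in U}p(s,u)\mu'_u+\eta_s,\qquad|\eta_s|\le C\theta(\ln n)\beta'_s.\tag{7}$$
This step uses no bound on the number of successors.

The new chain is $p'$ on the states outside $U$, and these states keep their visit counts $\omega_s$. Multiply (6) and (7) by $\omega_s$ and sum over all nonterminal $s$. The primed terms indexed by $U$ cancel, leaving
$$\sum_{s\notin U}\omega_s\beta'_s=B,\qquad\sum_{s\notin U}\omega_s\mu'_s=\mu+\sum_s\omega_s\eta_s.$$
Summing (6) with the same weights over $U$ alone, and using (5), gives
$$\sum_{s\in U}\omega_s\beta'_s\le B+\tfrac12\sum_{u\in U}\omega_u\beta'_u.$$
So $\sum_s\omega_s\beta'_s\le3B$, and the round changes $\mu$ by at most $C\theta(\ln n)B$.

**The final chain.** After $O(\ln N_0)$ rounds no interior state remains. Then $\mu=\mathbb E\,m(\rho(o,\infty))$, and we have shown that
$$|\mu|\le C\theta(\ln n)(\ln N_0)B.$$
Now $\rho(o,\infty)=h_\infty-h_o-\Lambda_o(h_\infty-h_o)$. The last term has mean zero, lies in the span of $M$ fixed labels, and has expected seminorm at most $2\,\mathbb E\|h_\infty\|$. Lemmas 2(ii) and 4 give
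$$|\mu-\mathbb E\,m(h_\infty)+m(h_o)|\le C(\ln n)\,\mathbb E\|h_\infty\|.$$
Combining these two bounds with (4) proves the lemma. ∎

## D Proof of Theorem 1

In both parts we suppose that the bound on $N$ fails. We take $\mathcal T$ and $Y$ from Lemma 2, and then $P,\Delta,D,R$ from Lemma 1. By (R2) and Lemma 1,
$$m(g)\ge1-q\varepsilon,\qquad R_1\le8n\varepsilon.\tag{8}$$

**Part (a).** Put $\theta=\varepsilon^{-1/4}$, $N_0=2N+1$, $M=\lceil\log_\theta(2N_0)\rceil$ and $K=4M+6$. Since $\ln n\le\ln(1/\varepsilon)$,
$$K\ln(Nn)=O\Big(\ln N+\ln n+\frac{(\ln N)^2}{\ln(1/\varepsilon)}\Big).$$
For small $c$ and large $n$ this is at most $c_0n$, so Lemma 2 applies.

Let $Z=(I-P)^{-1}\mathbf 1$, so that $Z_s=1+\sum_uP(s,u)Z_u\ge1$. We build a chain as follows.

- State $s$ has label $V_s/Z_s$. It moves to $u$ with probability $P(s,u)Z_u/Z_s$.
- With the remaining probability $1/Z_s$, it moves to a terminal state $\bar s$ with label $\Delta_s$.
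- A new start state has label $g/Z_1$ and moves to state $1$.

The chain is absorbing. It has the mean-value property because $V=\Delta+PV$ modulo affine functions. It is absorbed at $\bar s$ with probability $(I-P)^{-1}(1,s)/Z_1$. Lemma 2(iii) therefore gives
$$\mathbb E|m(h_\infty)|+\mathbb E\|h_\infty\|\le CR_1/Z_1.$$
Apply Lemma 3 and multiply by $Z_1$. Using (8) and $\ln N_0=O(n)$, we obtain
$$1-q\varepsilon\le C\theta n^{3/2}(\ln n)R_1\le Cn^{5/2}(\ln n)\,\varepsilon^{3/4}\le Cn^{-1/2}\ln n.$$
This is false for large $n$.

**Part (b).** Lemma 2 applies with $K=3$. Lemmas 1 and 2(iii) give $\|V_s\|\le CR_s$. Apply Lemma 2(ii) and (iii) to $V_s=\Delta_s+\sum_uP(s,u)V_u$, and use $R=D+PR$. This gives
$$|m(V_s)|\le\sum_uP(s,u)|m(V_u)|+CR_s.$$
Since $PR\le R$, induction on depth yields $|m(g)|\le CHR_1$. By (8), $1-q\varepsilon\le CHn\varepsilon$. This is false when $\varepsilon\le c/(nH)$ and $c$ is small. ∎

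## E Proof of Proposition 1

**1. Matchings.** The coordinates are the half-edges of $G_n$, which we identify with their unit vectors. Let $W_k$ contain both halves of the three edges at $k$. Windows at distance at least $5$ are vertex-disjoint subgraphs, which gives (R1).

For half-edges $a,b$ that share a vertex, put
$$c_{a,b}(h)=h(a)+h(b)-h(a+b)-h(0).$$
Then $c_{a,b}(f)=1$. Let $c_k=c_{a,b}$ for any two half-edges incident to $k$. This gives (R2).

Let $a,b,e$ be the half-edges incident to $k$, in any order. The matching $\{a\}$ maximizes all four points of $(a+b,\ a+e,\ a,\ a+b+e)$, so they form a test $\tau_a$. Define $\tau_b$ symmetrically. Then $c_{a,e}-c_{b,e}=\tau_b-\tau_a$.

Let $e'$ be the other half of the edge $kl$ containing $e$. The matching $\{a,e'\}$ maximizes all four points of $(e+e',\ a,\ a+e,\ e')$, and this test equals $c_{a,e}-c_{e,e'}$. So $c_k-c_{e,e'}$ is a signed sum of at most three tests at $k$. The same holds at $l$, which gives (R3).

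**2. Branchings.** A branching is an acyclic set of arcs with at most one arc entering each vertex. Read the half of $kl$ incident to $k$ as the arc from $l$ to $k$. Each window is then a bidirected star, and its branchings are exactly the matchings of part 1. The same probes and tests apply, and vertex-disjointness again gives (R1).

**Submodular functions.** For the remaining parts we use these facts from [18]. Let $F$ be submodular with $F(\emptyset)=0$. Its base polytope is
$$Q=\{y:\ y(S)\le F(S)\text{ for all }S,\ \ y([d])=F([d])\}.$$
For each chain of sets, some point of $Q$ is tight on the whole chain. In particular, $f(1_S)=F(S)$. If $F=\sum_S\alpha_S\prod_{i\in S}x_i$ on $\{0,1\}^d$, then $f(x)=\sum_S\alpha_S\min_{i\in S}x_i$.

Call $(S,S')$ a *modular pair* if $F(S)+F(S')=F(S\cap S')+F(S\cup S')$. A point that is tight on $S\cap S'$ and $S\cup S'$ is then tight on $S$ and $S'$. So $(1_S,1_{S'},1_{S\cap S'},1_{S\cup S'})$ is a test, which we denote by $\tau_{S,S'}$.

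**3. Spanning trees.** Replace each vertex $k$ by a triangle $T_k$ with a distinguished edge. For each edge $kl$, add two edges that form a 4-cycle $C_{kl}$ with the distinguished edges of $T_k$ and $T_l$. Let $F$ be the graphic rank function. Let $W_k$ be the union of $T_k$ with $C_{kl}$ and $T_l$ over the neighbours $l$ of $k$. It has $18$ edges. Vertex-disjointness gives (R1).

Define
$$\nu_S(h)=\sum_{e\in S}\big(h(1_e)-h(0)\big)-\big(h(1_S)-h(0)\big),\qquad c_k=\nu_{T_k}.$$
Then $c_k(f)=3-2=1$, which gives (R2). For a modular pair,
$$\tau_{S,S'}=\nu_{S\cap S'}+\nu_{S\cup S'}-\nu_S-\nu_{S'}.$$
Adding edges one at a time shows that, for a path $S$, the functional $\nu_S$ is a sum of $|S|-1$ tests.

Let $O$ be the 5-cycle in $T_k\cup C_{kl}$. The pairs $(T_k,O)$ and $(C_{kl},O)$ are modular and have the same union. Hence
$$\nu_{T_k}-\nu_{C_{kl}}=\tau_{C_{kl},O}-\tau_{T_k,O}+\nu_{T_k\cap O}-\nu_{C_{kl}\cap O}.$$
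The two intersections are paths of lengths two and three, so the right side is a signed sum of five tests at $k$. The same holds at $l$, which gives (R3).

**4. A quartic polynomial.** Give each vertex $k$ a block $B_k=\{a_k,b_k\}$ of two variables. On $\{0,1\}^{2n}$ put
$$z_k=x_{a_k}x_{b_k},\qquad t_k=\sum_{l\sim k}(x_{a_l}+x_{b_l}),\qquad\psi(t)=\tfrac12(t-1)(t-2).$$
The function $\psi$ is nonnegative on the integers. In multilinear form, $\psi(t_k)=1-\sum_ix_i+\sum_{i<j}x_ix_j$, where $i,j$ range over the six variables of $t_k$. Define
$$F=-\sum_kz_k\psi(t_k)+\sum_{kl\in E(G_n)}z_kz_l-100\sum_{\{i,j\}}x_ix_j.$$
The last sum is over pairs of variables whose blocks are at distance $1$ or $2$. There are $O(n)$ monomials, each of degree at most four, and the blocks of each are pairwise within distance $2$.

We check that every mixed second difference of $F$ is nonpositive, so that $F$ is submodular.

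- For the pair $\{a_k,b_k\}$, a neighbour $l$ contributes only $-z_kz_l$ to the first sum, and the second sum cancels it. The second difference is therefore $-\psi(t_k)\le0$.
- For blocks at distance $1$ or $2$, the first two sums contribute at most $4\cdot22+3<100$. Indeed, a variable occurs in four terms of the first sum, each having $22$ monomials with coefficients $\pm1$, and in three terms of the second.
- For all other pairs the second difference is zero.

Let $W_k$ be the union of $B_k$ and its three neighbouring blocks. No monomial meets two windows whose centres are at distance at least $5$. The formula for $f$ as a sum of minima then gives (R1).

For $R$ disjoint from $B_k$, put
$$D_k^R(h)=h(1_{R+a_k})+h(1_{R+b_k})-h(1_R)-h(1_{R\cup B_k}).$$
Then $D_k^R(f)=\psi(t_k(1_R))$. Take $c_k=D_k^\emptyset$, so that $c_k(f)=\psi(0)=1$. This gives (R2).

If $l\sim k$ and $\emptyset\ne R\subseteq B_l$, then $t_k(1_R)\in\{1,2\}$. So $(R+a_k,R+b_k)$ is a modular pair, and $D_k^R$ is a test at $k$. Finally,
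$$\sum_{R\subseteq B_l}(-1)^{|R|}D_k^R(h)=-\sum_{S\subseteq B_k\cup B_l}(-1)^{|S|}h(1_S)=\sum_{R\subseteq B_k}(-1)^{|R|}D_l^R(h).$$
Hence $c_k-c_l$ is a signed sum of six tests, which gives (R3). ∎
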